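\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{con}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A debiased conditionally studentized test for parametric regressions with up to $o(n)$ parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many parameters a general regression model can have if it is to be checked with normal critical values and root-$n$ power. Liang, Wang, Huang and Zhu (2023) obtained both properties for their conditionally studentized test when the number $p$ of parameters satisfies $p^3\log n/n\to0$. We replace the least squares fit in their statistic by a debiased fit. The new statistic keeps both properties for $p=o(n^{1-1/s})$ if the model has $s$ derivatives in the parameter, for $p=o\{n/(\log n)^{2\gamma-2}\}$ if it is of Gevrey order $\gamma$, and for $p=o(n)$ if it is analytic. Smoothness is measured by fourth moments of directional derivatives. Neither sparsity nor an index structure is assumed, the design distribution is unknown, and the errors may be heteroscedastic. For finite $s$ and for $\gamma>1$, we prove that no test works in dimensions of larger order. The main step bounds the variance of a U-statistic of growing order by a complex Gaussian perturbation of the estimating equation.
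\end{abstract}

\noindent{\it Keywords:} Bias reduction; conditional studentization; diverging dimension; minimax lower bound; model checking; U-statistics.

\section{Introduction}\label{sec1}

Let $Y$ be a scalar response, $X\in\mathbb R^q$ a predictor vector, and $g(\theta,x)$ a known function with parameter $\theta\in\Theta\subset\mathbb R^p$. From $n$ independent copies of $(X,Y)$ we wish to test
\begin{equation}\label{h0}
H_0:\ E(Y|X)=g(\theta_0,X)\ \text{ almost surely, for some }\theta_0\in\Theta,
\end{equation}
against the alternative that no such $\theta_0$ exists. The dimensions, the model and the distribution may all change with $n$.

For fixed dimensions, the classical solutions are the local smoothing tests of H\"ardle and Mammen (1993) and Zheng (1996), and the global smoothing tests of Bierens (1982) and Escanciano (2006). For diverging dimensions, most methods use a special structure. Shah and B\"uhlmann (2018), Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026) use sparsity, and Tan and Zhu (2022) use a fixed number of indices.

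Without such a structure, the known tests stop near $p=n^{1/3}$. Liang et al.\ (2023) introduced the conditionally studentized test (COST), a relative of the cross U-statistics of Kim and Ramdas (2024). Their Theorem~1 gives it a standard normal null limit when $p^3\log n/n\to0$, and they regard a higher rate as unlikely without sparsity. The residual process test of Tan, Guo and Zhu (2022) has the same restriction up to logarithms. The best condition we know of for that approach, due to Hu, Li and Xia (2026), is again $p^3\log n/n\to0$.

Larger dimensions have been reached in estimation. Lin et al.\ (2024) pass $p=\sqrt n$ for Z-estimators with the jackknife. For an $s$-smooth functional of a mean, the root-$n$ threshold is $n^{1-1/s}$; see Koltchinskii and Zhilova (2021), Zhou, Li and Zhang (2021) and Koltchinskii and Li (2023). Chang and Kuchibhotla (2026) treat functionals of Gevrey order $\gamma$ in effective dimension $o\{n/(\log n)^{2\gamma}\}$, and linear projection parameters in dimension $o\{n/(\log n)^2\}$. These results do not directly yield a test of \eqref{h0}. With a nonlinear model and an unknown design, the relevant mean is a whole estimating function, whose $j$th derivative has of order $p^{j+1}$ unknown entries.

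This paper constructs a debiased COST with a standard normal null limit and root-$n$ power in the following ranges.
\begin{center}
\begin{tabular}{lll}
\hline
Smoothness in $\theta$ & The test works if & No test works if\\
\hline
$s\ge2$ derivatives & $p=o(n^{1-1/s})$ & $p/n^{1-1/s}\to\infty$\\
Gevrey order $\gamma>1$ & $p=o\{n/(\log n)^{2\gamma-2}\}$ & $p(\log n)^{2\gamma-2}/n\to\infty$\\
analytic ($\gamma=1$) & $p=o(n)$ & (not treated)\\
\hline
\end{tabular}
\end{center}
The last column refers to the worst model in each class. As for COST, the dimension $q$ is restricted only through moment conditions.

The debiased fit estimates the terms of a Taylor expansion by U-statistics. This idea is found in Robins et al.\ (2008), Zhou, Li and Zhang (2021) and Chang and Kuchibhotla (2026). Our kernels are sums over rooted trees, like the higher-order orthogonal moments of Bonhomme et al.\ (2026). The step that reaches $p=o(n)$ is the variance analysis. It transfers the problem to a Gaussian vector field, whose size is of order $\sqrt p$ however many coefficients it has.

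Section~\ref{sec2} builds the statistic. Section~\ref{sec3} gives the null limit, the power and the lower bound. Section~\ref{sec4} has examples and Section~\ref{sec5} discusses limitations. The conditions are collected in Section~\ref{sec6}, and all proofs follow in the Supplementary Material.

\section{Test statistic construction}\label{sec2}

\subsection{Notation and parameter estimation}

Let $P$ be the law of $X$. We write $\|\cdot\|_k$ for the $L_k(P)$ norm, $\ip\cdot\cdot$ for the inner product of $L_2(P)$, and $\|\cdot\|$ for Euclidean and operator norms. Put $m(x)=E(Y|X=x)$ and $\varepsilon=Y-m(X)$. Let $\theta^*$ minimize $E\{Y-g(\theta,X)\}^2$ over $\Theta$. The gradient of $g$ in $\theta$ is $\dot g$, and its $j$th derivative is the multilinear form $D^jg$. Define
\[
g^*=g(\theta^*,\cdot),\quad \dot g^*=\dot g(\theta^*,\cdot),\quad l=m-g^*,\quad
\Sigma=\int\dot g^*\dot g^{*\top}dP,\quad \rho=\sqrt{p/n}.
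\]
Thus $H_0$ says that $l=0$. Let $\Pi h=\dot g^{*\top}\Sigma^{-1}\int\dot g^*h\,dP$ be the projection onto the span of the scores.

Fix a weight function $w(x,x')$, which may depend on $n$. Let $w'=\{(I-\Pi)\otimes(I-\Pi)\}w$, where the two factors act on the two arguments. The corresponding integral operators are $W$ and $W'$; for instance, $Wh(x)=\int w(x,x')h(x')\,dP(x')$.

Split the sample into two main parts $\cN_1,\cN_2$ of sizes $n_1,n_2$, and six auxiliary parts $\cA_1,\dots,\cA_6$ of size $n_0$ each. The auxiliary parts may make up any fixed small fraction of the data. We compute a pilot estimator $\tilde\theta\in\Theta$ from $\cA_1$ and put $z=\dot g(\tilde\theta,\cdot)$. We then use $\cA_2$ to compute a symmetric estimator $\hat\Sigma$ of $\tilde\Sigma=\int zz^\top dP$. Any pair with
\begin{equation}\label{pilot}
\|\tilde\theta-\theta^*\|+\|\hat\Sigma-\tilde\Sigma\|=O_p(\rho)
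\end{equation}
can be used.

Lemma~\ref{L1} shows that the following pair satisfies \eqref{pilot} under our conditions. It follows Le Cam (1973) and Lugosi and Mendelson (2020). Divide each of $\cA_1$ and $\cA_2$ into $2p+1$ groups of size $\lfloor n_0/(2p+1)\rfloor$.
\begin{itemize}
\item Take a maximal $\rho$-separated subset of $\Theta$. For two of its points, say that $\theta$ beats $\theta'$ if the median over the groups of $\cA_1$ of the difference of their residual sums of squares is negative. Ties are broken by a fixed order. The radius of $\theta$ is its largest distance to a point that beats it, or zero if there is none. Let $\tilde\theta$ have the smallest radius.
\item Take a $1/4$-net of the unit sphere with at most $9^p$ points. For $u$ in the net, let $\mu(u)$ be the median of the group means of $\{u^\top z(X_i)\}^2$ in $\cA_2$. Let $\hat\Sigma$ minimize $\max_u|u^\top Su-\mu(u)|$ over symmetric matrices $S$.
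\end{itemize}

\subsection{The motivation}

COST correlates the residuals in $\cN_1$ with a function $f$ computed from $\cN_2$. Even when $\Pi f=0$, a plug-in fit contributes the quadratic term $\frac12\sqrt n\ip f{D^2g[\hat\theta-\theta^*,\hat\theta-\theta^*]}$. This term can be of order $p/\sqrt n$. We therefore look for a fit whose bias is $o(n^{-1/2})$, although its error has size $\rho$.

Choose an integer $s\ge2$. Define the Taylor polynomial
\[
G(t,x)=\sum_{j=0}^{s-1}\frac1{j!}D^jg(\tilde\theta,x)[t,\dots,t]
\]
and, for each observation, the polynomial map
\begin{equation}\label{Fi}
F_i(t)=t+\hat\Sigma^{-1}z(X_i)\{Y_i-G(t,X_i)\}.
\end{equation}
Given the pilots, the mean $F=EF_i$ is a Newton-type map. It is small near the origin, and its fixed point is very close to $\theta^*-\tilde\theta$.

For a polynomial map $M$ of degree at most $s-1$ that is close to zero, let $t(M)$ be the small solution of $t=M(t)$. It is analytic in $M$. Hence
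\begin{equation}\label{series}
\Phi(M;x):=G(t(M),x)=\sum_{k\ge0}\Phi_k(M;x),
\end{equation}
where $\Phi_k$ is a homogeneous polynomial of degree $k$ in $M$. The first terms are $\Phi_0=g(\tilde\theta,x)$, $\Phi_1=z(x)^\top M(0)$ and
\[
\Phi_2=z(x)^\top DM(0)M(0)+\tfrac12D^2G(0,x)[M(0),M(0)].
\]
Each $\Phi_k(F;x)$ is a polynomial in a mean, so a U-statistic estimates it without bias.

\subsection{The test statistic}

Write $\Phi_k[M_1,\dots,M_k;x]$ for the symmetric multilinear form of $\Phi_k$, and set $K=2s-2$. The two debiased fits are
\begin{equation}\label{fit}
\hat g_d(x)=\sum_{k=0}^K\binom{n_0}k^{-1}\sum_{I\subset\cA_{2+d},\,|I|=k}\Phi_k[(F_i)_{i\in I};x],\qquad d=1,2.
\end{equation}
The kernels are given by a recursion. Put $t_{\{i\}}=F_i(0)$, and let $\pi\vdash I$ mean that $\pi$ is a partition of $I$. Comparing coefficients of $\prod_{i\in I}\zeta_i$ for $M=\sum_i\zeta_iF_i$ gives
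\begin{align*}
t_I&=\sum_{i\in I}\sum_{\pi\vdash I\setminus\{i\}}D^{|\pi|}F_i(0)[(t_J)_{J\in\pi}],\\
k!\,\Phi_k[(F_i)_{i\in I};x]&=\sum_{\pi\vdash I}D^{|\pi|}G(0,x)[(t_J)_{J\in\pi}].
\end{align*}
We estimate the projection and the projected weight by
\[
\hat\Pi_dh=z^\top\hat\Sigma^{-1}\frac1{n_0}\sum_{i\in\cA_{4+d}}z(X_i)h(X_i),\qquad
\hat w=\{(I-\hat\Pi_1)\otimes(I-\hat\Pi_2)\}w.
\]
With residuals $\hat e_i=Y_i-\hat g_d(X_i)$ for $i\in\cN_d$, let
\[
\hat f(x)=\frac1{\sqrt{n_2}}\sum_{j\in\cN_2}\hat e_j\hat w(x,X_j),\qquad \eta_i=\hat e_i\hat f(X_i)\quad(i\in\cN_1).
\]
The test statistic is
\begin{equation}\label{V}
\hat V_n=\frac{(n_1n_2)^{-1/2}\sum_{i\in\cN_1}\sum_{j\in\cN_2}\hat e_i\hat e_j\hat w(X_i,X_j)}
{\{n_1^{-1}\sum_{i\in\cN_1}(\eta_i-\bar\eta)^2\}^{1/2}},
\end{equation}
where $\bar\eta$ is the average of the $\eta_i$. We set $\hat V_n=0$ if $\hat\Sigma$ is singular, and read $c/0$ as $+\infty$, $0$ or $-\infty$ according to the sign of $c$.

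\section{Asymptotic properties}\label{sec3}

Condition~\ref{C2} in Section~\ref{sec6} bounds the $L_4$ norms of the $j$th directional derivatives of $g$ by $Aj!R^{1-j}$ for $j\le s$. The number $R\le1$ plays the role of a radius of curvature. Both $s$ and $R$ may depend on $n$, and the statistic does not use $R$. The restriction on the dimension is
\begin{equation}\label{rate}
\rho/R\to0\qquad\text{and}\qquad \sqrt n\,R\,(C\rho/R)^s\to0\ \text{ for every fixed }C>0.
\end{equation}

\subsection{The limiting null distribution}

\begin{Th}\label{T1}
Assume Conditions~\ref{C1}--\ref{C5} and \eqref{rate}. Under $H_0$,
\[
\hat V_n\stackrel d\to\mathbf N(0,1).
\]
\end{Th}

Call the model \emph{$s$-smooth} if Condition~\ref{C2} holds with $R=1$ and a fixed $s$. Say that it has \emph{Gevrey order} $\gamma\ge1$ if there is a constant $B\ge1$, free of $n$, such that
\begin{equation}\label{gev}
\|D^jg(\theta,\cdot)[u_1,\dots,u_j]\|_4\le B^j(j!)^\gamma
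\end{equation}
for all $j\ge1$, $\theta\in\Theta$ and unit vectors $u_1,\dots,u_j$. We call the case $\gamma=1$ \emph{analytic}.

\begin{Cor}\label{Cor}
Assume Conditions~\ref{C1} and \ref{C3}--\ref{C5}. The conclusions of Theorem~\ref{T1}, and of Theorem~\ref{T2} below, hold in each of the following cases.

(a) The model is $s$-smooth and $p=o(n^{1-1/s})$.

(b) The model has Gevrey order $\gamma$, $p=o\{n/(\log n)^{2\gamma-2}\}$, and $s=\min(2p,\lceil\log n\rceil)$. In particular, $p=o(n)$ suffices for analytic models.
\end{Cor}

\begin{remark}
Condition~6 of Liang et al.\ (2023) allows second directional derivatives of order $\sqrt p$. This corresponds to $s=2$ and $R=p^{-1/2}$, for which \eqref{rate} becomes $p^3/n\to0$. By Theorem~\ref{T3}(a) below, the exponent $1/3$ is sharp for this choice of $(s,R)$. It improves when the curvature is smaller or more derivatives are controlled.
\end{remark}

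\subsection{Power study}

The departure $l$ may now be nonzero and depend on $n$. Define
\begin{equation}\label{f}
f=\frac1{\sqrt{n_2}}\sum_{j\in\cN_2}\varepsilon_jw'(\cdot,X_j)+\sqrt{n_2}\,W'l,\qquad
\sigma_n^2=\int E(\varepsilon^2|X=x)f^2(x)\,dP(x).
\end{equation}

\begin{Th}\label{T2}
Assume Conditions~\ref{C1}--\ref{C5} and \eqref{rate}.

(a) If $\sqrt n\|l\|_2=O(1)$ and $\|l\|_4\to0$, then
\[
\hat V_n-\frac{\sqrt{n_1}\ip lf}{\sigma_n}\stackrel d\to\mathbf N(0,1).
\]
The convergence also holds conditionally on $\cN_2$, in probability.

(b) If $\sqrt n\|l\|_2\to\infty$ and $\ip l{Wl}\ge a\|l\|_2^2$ for a constant $a>0$, then $\hat V_n\stackrel p\to\infty$.
\end{Th}

\begin{remark}
For symmetric $w$ and $l=n^{-1/2}l_0$, the shift in (a) is the one in Theorem~2(b) of Liang et al.\ (2023). The larger dimension thus costs no local power apart from the auxiliary observations. Part (b) covers departures of size $n^{-\alpha}$ for every $0\le\alpha<1/2$. This includes the range $0<\alpha\le1/4$, which their theorem leaves out.
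\end{remark}

\subsection{Optimality of the divergence rates}

\begin{Th}\label{T3}
Let $p\to\infty$ and $p\le n$. Consider either of the following classes of models and sizes $\delta_n$.

(a) Condition~\ref{C2} holds with given $2\le s\le p$ and $\rho\le R\le1$, and $\delta_n=R\{\rho/(240R)\}^s$.

(b) The model has a given Gevrey order $\gamma>1$, and $\delta_n=(\rho/60)\exp\{-(30/\rho)^{1/(\gamma-1)}\}$.

\noindent For all large $n$ there are a model in the class, a weight $w$, a finite set $\mathcal P_0$ of null distributions and a finite set $\mathcal P_1$ of alternatives with the following properties. Conditions~\ref{C1}, \ref{C3} and \ref{C4} hold throughout, and the constants $a,A,B$ depend at most on $\gamma$. Each member of $\mathcal P_1$ has $\ip l{Wl}=\|l\|_2^2=\delta_n^2$. Every sequence of tests satisfies
\[
\min_{\mathcal P_1}\Pr(\text{reject})\le\max_{\mathcal P_0}\Pr(\text{reject})+o(1).
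\]
\end{Th}

\begin{remark}
The quantity $\sqrt n\delta_n$ in (a) is the one in \eqref{rate}, with $C=1/240$. For $s$-smooth models, it diverges when $p/n^{1-1/s}\to\infty$, and then no valid test has the power in Theorem~\ref{T2}(b). The boundary $p\asymp n^{1-1/s}$ is excluded as well. In the example used for Theorem~\ref{T3}, the shift in Theorem~\ref{T2}(a) is $\pm\sqrt{n_1}\delta_n$, which would give a two-sided test limiting power above its level. In (b), $p(\log n)^{2\gamma-2}/n\to\infty$ gives $\delta_n=n^{-o(1)}$. So just above the Gevrey threshold there are undetectable departures larger than every negative power of $n$.
\end{remark}

\section{Examples}\label{sec4}

{\it Example 1 (no index structure).} Take $g(\theta,x)=\sum_{k=1}^p\sin(\theta_kx_k)$, the null model of $H_{32}$ in Liang et al.\ (2023). Let $X\sim\mathbf N(0,I_p)$, let $\Theta$ be the ball of radius 2, and let $\|\theta_0\|\le1$.

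A first directional derivative is a sum of independent centered terms and has bounded $L_4$ norm. For $j\ge2$ we have $\sum_k|u_{1k}\cdots u_{jk}|\le1$, so the left side of \eqref{gev} is at most $\|x_1^j\|_4\le(4j)^{j/2}$. The model is therefore analytic. For standard normal $Z$, the ratio $E\{\sin(tZ)-\sin(t'Z)\}^2/(t-t')^2$ extends to a positive continuous function on $[-2,2]^2$. This gives Condition~\ref{C1}.

For a unit vector $v$, let $w(x,x')=\exp[-\{v^\top(x-x')\}^2/2]$ and $h(x)=(v^\top x)^2-1$. Since $h$ is even, it is orthogonal to every $g(\theta,\cdot)$ and every score. Hence $\ip h{W'h}=\ip h{Wh}$, which is a positive constant, and Condition~\ref{C4} follows. For any errors obeying Condition~\ref{C3} and any $p=o(n)$, the test is valid. It detects $m=g(\theta_0,\cdot)+\delta_nh$ whenever $\delta_n\le1$ and $\sqrt n\delta_n\to\infty$.

\medskip
{\it Example 2 (checking smoothness).} Let $g(\theta,x)=h(\theta^\top x)$. If $h$ has bounded continuous derivatives of orders $1,\dots,s$ and $\|u^\top x\|_{4s}\le C$ for unit $u$, H\"older's inequality shows that the model is $s$-smooth. If $\|u^\top x\|_k\le C\sqrt k$ for all $k$ and $|h^{(j)}|\le C^j(j!)^{\gamma-1/2}$ for all $j\ge1$, it gives \eqref{gev}. The probit link has $\gamma=1$ and the logistic link has $\gamma=3/2$.

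\section{Discussions}\label{sec5}

Conditional studentization can give normal critical values and root-$n$ power far beyond $p=n^{1/3}$, with no sparsity or dimension reduction. The limit is set by the smoothness of the model in its parameter.

The results have several limitations. They concern the debiased statistic \eqref{V}; we claim no larger range for the original COST. For fixed $s$ the statistic is computable in polynomial time once the pilots are given, but direct evaluation with $s\asymp\log n$ takes quasi-polynomial time. The net-based pilots are not efficient to compute, and serve to show that \eqref{pilot} needs no further assumption. We have not studied finite-sample performance. Finally, Theorem~\ref{T3} is a worst-case statement, and we leave open the analytic case when $p/n$ does not tend to zero.

\section{Regularity Conditions}\label{sec6}

The constants $0<a\le1\le A$ do not depend on $n$.

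\begin{con}\label{C1}
$\Theta$ is compact and convex with diameter at most $A$, and $\theta^*$ is an interior point. The eigenvalues of $\Sigma$ are at least $a$. For all $\theta\in\Theta$,
\[
E\{Y-g(\theta,X)\}^2-E\{Y-g(\theta^*,X)\}^2\ge a\|\theta-\theta^*\|^2.
\]
\end{con}

\begin{con}\label{C2}
We have $2\le s\le Ap$ and $0<R\le1$. The function $g(\cdot,x)$ is $s$ times continuously differentiable near $\Theta$. For $1\le j\le s$, $\theta\in\Theta$ and unit vectors $u_1,\dots,u_j$,
\[
\|D^jg(\theta,\cdot)[u_1,\dots,u_j]\|_4\le A\,j!\,R^{1-j}.
\]
\end{con}

\begin{con}\label{C3}
Almost surely, $E(\varepsilon^2|X)\ge a$ and $E(\varepsilon^4|X)\le A$. Moreover $\|l\|_4\le A$, and $|\ip l{D^2g(\theta,\cdot)[u_1,u_2]}|\le A$ for $\theta\in\Theta$ and unit vectors $u_1,u_2$.
\end{con}

\begin{con}\label{C4}
$E\{w'(X_1,X_2)^2\}\ge a$ and $E\{w(X_1,X_2)^4\}=o(n^2)$. For all $h_1,h_2\in L_4(P)$,
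\[
E\{w(X_1,X_2)^2h_1(X_1)^2h_2(X_2)^2\}\le A^2\|h_1\|_4^2\|h_2\|_4^2.
\]
\end{con}

\begin{con}\label{C5}
$\min(n_0,n_1,n_2)\ge an$.
\end{con}

\begin{remark}
The requirements on $l$ are void under $H_0$. For $s$-smooth and Gevrey models, the second of them follows from the first. The two upper bounds in Condition~\ref{C4} follow from the assumption $E(w^4)=O(1)$ of Liang et al.\ (2023), and the lower bound corresponds to their Condition~9. The upper bounds also hold for local smoothing weights $h^{-q/2}k\{(x-x')/h\}$ when $q$ is fixed, $X$ has a bounded density, $k$ is bounded and integrable, and $n^2h^q\to\infty$.
\end{remark}

\begin{remark}
These conditions and those of Liang et al.\ (2023) are not nested. We use directional rather than coordinatewise derivative bounds, a quantitative identification condition, conditional moment bounds on the errors, and subsamples of comparable sizes. We do not need an envelope for $g$ with bounded fourth moment. No such envelope exists on a fixed ball when $g=\theta^\top x$, $X\sim\mathbf N(0,I_p)$ and $p\to\infty$.
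\end{remark}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $n$ is large and $C$ is a constant that may change from line to line. It never depends on $n,p,q,s$ or $R$. Since $\theta^*$ is an interior minimizer, $\int l\dot g^*dP=0$; that is, $\Pi l=0$.

\subsection*{S.1\quad The pilot estimators}

\begin{Lem}\label{L1}
Under Conditions~\ref{C1}--\ref{C3} and \ref{C5}, if $p/n\to0$, the estimators of Section~2.1 satisfy \eqref{pilot}.
\end{Lem}

\begin{proof}
The excess risk at $\theta$ equals $\|g(\theta,\cdot)-g^*\|_2^2-2\ip l{g(\theta,\cdot)-g^*}$. By Taylor's formula, $\Pi l=0$ and Conditions~\ref{C2}--\ref{C3}, it is at most $C\|\theta-\theta^*\|^2$.

Let $\theta^\circ$ be a net point within $\rho$ of $\theta^*$. Let $\theta$ be a net point with $d=\|\theta-\theta^\circ\|>L\rho$, where $L$ is large. The variable $\{Y-g(\theta,X)\}^2-\{Y-g(\theta^\circ,X)\}^2$ has mean at least $a(d-\rho)^2-C\rho^2\ge ad^2/2$. It is the product of two factors with $L_4$ norms at most $Ad$ and $C$, so its variance is at most $Cd^2$. By Chebyshev's inequality, a group mean is nonpositive with probability at most $C\rho^2/d^2$. If $\theta$ beats $\theta^\circ$, this happens in at least $p+1$ of the $2p+1$ groups. That has probability at most $(C\rho/d)^{2p+2}$.

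By a volume comparison, at most $(2^{i+3}L)^p$ net points have $d\le2^{i+1}L\rho$. For large $L$, the radius of $\theta^\circ$ therefore exceeds $L\rho$ with probability at most
\[
\sum_{i\ge0}(2^{i+3}L)^p\{C/(2^iL)\}^{2p+2}\le2C^2/L^2.
\]
Otherwise $\theta^\circ$ and $\tilde\theta$ both have radius at most $L\rho$. They coincide or one beats the other, so $\|\tilde\theta-\theta^\circ\|\le L\rho$.

Given $\tilde\theta$, the variable $\{u^\top z(X)\}^2$ has variance at most $A^4$. The same median argument shows that $\max_u|\mu(u)-u^\top\tilde\Sigma u|>L\rho$ has probability at most $9^p(C/L)^{2p+2}\le C^2/L^2$. Otherwise $|u^\top(\hat\Sigma-\tilde\Sigma)u|\le2L\rho$ on the net, and hence $\|\hat\Sigma-\tilde\Sigma\|\le4L\rho$.
\end{proof}

\subsection*{S.2\quad A Gaussian bound for U-statistics}

The next lemma combines the variance formula of Hoeffding (1948) with the orthogonality of monomials under the complex Gaussian law (Bargmann, 1961).

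Let $F_1,\dots,F_N$ be independent copies of $F+\xi$ in a finite-dimensional real space, where $F$ is fixed and $\xi$ is centered and square integrable. Write $\xi=\sum_\alpha U_\alpha e_\alpha$, with fixed vectors $e_\alpha$ and a centered random vector $U$ with identity covariance. Put $\Xi=\sum_\alpha Z_\alpha e_\alpha$, where $Z$ is a standard complex Gaussian vector independent of $\xi$. Then $E|\ell(\Xi)|^2=E|\ell(\xi)|^2$ for every complex linear functional $\ell$.

\begin{Lem}\label{L2}
Let $\Psi=\sum_{k=0}^K\Psi_k$ be a real polynomial with homogeneous parts $\Psi_k$ and $K\le N/2$. Put
\[
\hat\Psi=\sum_{k=0}^K\binom Nk^{-1}\sum_{|I|=k}\Psi_k[(F_i)_{i\in I}],\qquad M^\circ=F+\sqrt{2/N}\,\Xi.
\]
Then $E\hat\Psi=\Psi(F)$ and
\[
\Var\hat\Psi\le E|\Psi(M^\circ)-\Psi(F)|^2\le\frac2NE\big|D\Psi(M^\circ)[\xi]\big|^2.
\]
\end{Lem}

\begin{proof}
Let $T_j$ be the symmetric array with entries $D^j\Psi(F)[e_{\alpha_1},\dots,e_{\alpha_j}]/j!$, and let $c_j$ be the sum of its squared entries. Let $U^{(i)}$ be the copy of $U$ belonging to $F_i$. Expanding each kernel by multilinearity gives
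\[
\hat\Psi=\Psi(F)+\sum_{j=1}^K\binom Nj^{-1}\sum_{|J|=j}T_j[(U^{(i)})_{i\in J}].
\]
The terms indexed by $J$ are centered and orthogonal, with second moments $c_{|J|}$. Thus
\[
\Var\hat\Psi=\sum_{j=1}^K\binom Nj^{-1}c_j\le\sum_{j=1}^Kj!\,(2/N)^jc_j.
\]
For multi-indices $\mu,\nu$ we have $E(Z^\mu\bar Z^\nu)=\mu!\,1\{\mu=\nu\}$. So the variables $T_j[Z,\dots,Z]$ are orthogonal, with second absolute moments $j!c_j$. The last sum therefore equals $E|\Psi(M^\circ)-\Psi(F)|^2$. In the same way,
\[
D\Psi(M^\circ)[\xi]=\sum_{j=1}^Kj(2/N)^{(j-1)/2}T_j[U,Z,\dots,Z]
\]
has second absolute moment $\sum_jj\cdot j!\,(2/N)^{j-1}c_j$. This proves the second inequality.
\end{proof}

\subsection*{S.3\quad The debiased fit}

In Sections~S.3--S.5, assume Conditions~\ref{C1}--\ref{C5} and \eqref{rate}. Fix $L\ge1$, and condition on $\cA_1$ and $\cA_2$ within the event that the left side of \eqref{pilot} is at most $L\rho$. Constants may depend on $L$, and all bounds are uniform on this event. It suffices to prove Theorems~\ref{T1} and \ref{T2} under this conditioning, since we may then let $L\to\infty$.

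Define
\[
\lambda=\sqrt{\rho/R},\qquad r=\lambda R,\qquad \Delta=1+\sqrt n\|l\|_2,\qquad
\beta=\min(\rho,\lambda^2\|l\|_2)+R(C_0\lambda^2)^s,
\]
where $C_0$ is a sufficiently large constant. By \eqref{rate},
\begin{equation}\label{scales}
\lambda\to0,\qquad \rho=\lambda r\le\lambda^2,\qquad \beta\le C\rho,\qquad \sqrt n\,\beta=o(\Delta).
\end{equation}
For unit vectors $u$, Condition~\ref{C2} gives
\begin{equation}\label{z}
\|u^\top z\|_4\le A,\quad \|u^\top(z-\dot g^*)\|_4\le C\lambda^2,\quad \|\hat\Sigma-\Sigma\|\le C\lambda^2,\quad\|\hat\Sigma^{-1}\|\le C.
\end{equation}

For a random function $h$ on $\mathbb R^q$, set
\[
\|h\|_*=\big\|\{Eh(\cdot)^2\}^{1/2}\big\|_4=\sup_{\|h_1\|_4\le1}\big(E\|hh_1\|_2^2\big)^{1/2}.
\]
The supremum is over nonrandom $h_1$, and the equality is duality in $L_2$. We have $E\|h\|_2^2\le\|h\|_*^2\le E\|h\|_4^2$. If $h$ and $h'$ are independent, then $E\|hh'\|_2^2\le\|h\|_*^2\|h'\|_*^2$.

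\begin{Lem}\label{L3}
Let $b_d=\hat g_d-g^*$ for $d=1,2$. Then

(i) $\|Eb_d\|_4\le C\beta$;

(ii) $\|b_d\|_*\le C\rho$;

(iii) $n\Var\ip h{b_d}\le C(\|\Pi h\|_2+\lambda\|h\|_2)^2$ for every nonrandom $h\in L_2(P)$.
\end{Lem}

\begin{proof}
We extend all polynomials to complex arguments and write $G(t)=G(t,\cdot)$. For a polynomial map $M$, put $|M|_r=\sup\{\|M(t)\|:t\in\mathbb C^p,\ \|t\|\le r\}$.

{\it Step 1: the mean map is small.} By splitting into real and imaginary parts, Condition~\ref{C2} holds for complex unit vectors with an extra factor $2^{j/2}$. Since $r/R=\lambda\to0$, summing the resulting series gives
\begin{equation}\label{G}
\|G(t)-G(t')\|_4\le C\|t-t'\|,\qquad \|v^\top\{\nabla G(t)-z\}\|_4\le C\lambda
\end{equation}
for complex $t,t',v$ with $\|t\|,\|t'\|\le r$ and $\|v\|\le1$. In particular, $Y-G(t,X)$ has a bounded fourth absolute moment.

Let $t^*=\theta^*-\tilde\theta$, so that $\|t^*\|\le L\lambda r\le r/2$. Taylor's formula gives $\|G(t^*)-g^*\|_4\le AR(L\lambda^2)^s$. Also $\int zl\,dP=\int(z-\dot g^*)l\,dP$. Its norm is at most $C\lambda^2\|l\|_2$ by \eqref{z}, and at most $C\rho$ by Condition~\ref{C3}. Therefore
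\begin{equation}\label{defect}
\|F(t^*)-t^*\|=\Big\|\hat\Sigma^{-1}\int z\{l+g^*-G(t^*)\}\,dP\Big\|\le C\beta.
\end{equation}
For $\|t\|\le r$, the matrix
\[
DF(t)=\hat\Sigma^{-1}\Big[\hat\Sigma-\tilde\Sigma-\int z\{\nabla G(t)-z\}^\top dP\Big]
\]
has norm at most $C\lambda$. Together with \eqref{scales} and \eqref{defect}, this yields $|F|_r\le C\lambda r$.

{\it Step 2: its Gaussian perturbation is small.} Use the notation of Lemma~\ref{L2} with $N=n_0$ and with $\xi$ distributed as $F_i-F$. Note that $K\le2Ap\le n_0/2$. By \eqref{z}, \eqref{G} and H\"older's inequality,
\begin{equation}\label{xi}
E|v^\top\xi(t)|^2\le C\|v\|^2,\qquad E|v^\top\{\xi(t)-\xi(t')\}|^2\le C\|v\|^2\|t-t'\|^2
\end{equation}
for $\|t\|,\|t'\|\le r$. The same bounds hold for $\Xi$.

We use the following consequence of Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Corollary~13.2 and Theorem~5.8). Let a continuous centered Gaussian process be indexed by a subset of the ball of radius 2 in $\mathbb R^D$. Suppose that its variances are at most 1, and that each increment has standard deviation at most the Euclidean distance. Then, for $k\ge1$, the supremum of its absolute value has $L_k$ norm at most $C(\sqrt D+\sqrt k)$, with $C$ universal.

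Apply this to a constant multiple of $(v,t)\mapsto\operatorname{Re}v^\top\Xi(t)$ on $\{\|v\|\le1,\|t\|\le r\}\subset\mathbb R^{4p}$. Since $K\le2Ap$, the $L_{2K}$ norm of $|\Xi|_r$ is at most $C\sqrt p$. As $\sqrt{p/n_0}\le C\lambda r$, Step~1 gives
\begin{equation}\label{mom}
\big\{E(4|M^\circ|_r/r)^{2k}\big\}^{1/2}\le(C\lambda)^k,\qquad 0\le k\le K.
\end{equation}

{\it Step 3: bounds on the terms of \eqref{series}.} Suppose $|M|_r<r/2$. On the closed ball of radius $r/2$, Cauchy's estimate gives $\|DM\|\le2|M|_r/r<1$, and $M$ maps this ball into itself. So $M$ has a unique fixed point $t(M)$ there. By the implicit function theorem it is holomorphic in $M$, and
\begin{equation}\label{der}
D\Phi(M;x)[\xi]=\nabla G(t,x)^\top\{I-DM(t)\}^{-1}\xi(t),\qquad t=t(M).
\end{equation}
If $|M|_r\le r/4$, the inverse has norm at most 2.

Now let $M\ne0$ be arbitrary. The function $\zeta\mapsto\Phi(\zeta M;x)$ is holomorphic near the disc $|\zeta|\le r/(4|M|_r)$, and its coefficients are $\Phi_k(M;x)$. On that disc, $\|\Phi(\zeta M)-G(0)\|_4\le Cr$ by \eqref{G}. Cauchy's integral formula and Minkowski's inequality give
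\begin{equation}\label{Phik}
\|\Phi_k(M)\|_4\le Cr\,(4|M|_r/r)^k,\qquad k\ge1.
\end{equation}

Next fix $h$. Put $c_h=\|\Pi h\|_2+\lambda\|h\|_2$ and $\Phi^h_k(M)=\int h\,\Phi_k(M)\,dP$ for $k\ge1$. By \eqref{z} and \eqref{G}, $\|\int h\nabla G(t)\,dP\|\le Cc_h$ for $\|t\|\le r$. For fixed $M$ and $\zeta$ in the same disc, the point $t(\zeta M)$ does not depend on $\xi$. So \eqref{der} and \eqref{xi} show that
\[
\int h\,D\Phi(\zeta M)[\xi]\,dP=\sum_{k\ge1}\zeta^{k-1}D\Phi_k^h(M)[\xi]
\]
has root mean square at most $Cc_h$. Cauchy's formula and Minkowski's inequality now give
\begin{equation}\label{DPhik}
\big(E\big|D\Phi^h_k(M)[\xi]\big|^2\big)^{1/2}\le Cc_h\,(4|M|_r/r)^{k-1},\qquad k\ge1.
\end{equation}
Both \eqref{Phik} and \eqref{DPhik} hold for every fixed $M$, however large.

{\it Step 4: conclusion.} By Lemma~\ref{L2}, $E\hat g_d=\sum_{k\le K}\Phi_k(F)$. By \eqref{Phik} and Step~1, its $L_4$ distance from $G(t(F))$ is at most
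\[
Cr\sum_{k\ge2s-1}(C\lambda)^k\le CR(C_0\lambda^2)^s.
\]
The contraction property and \eqref{defect} give $\|t(F)-t^*\|\le2\|F(t^*)-t^*\|\le C\beta$. Combining this with \eqref{G} and the bound on $G(t^*)-g^*$ proves (i).

Apply the first inequality of Lemma~\ref{L2} at each $x$. Then \eqref{Phik} and \eqref{mom} give
\[
\|b_d-Eb_d\|_*\le\sum_{k=1}^K\big(E\|\Phi_k(M^\circ)-\Phi_k(F)\|_4^2\big)^{1/2}\le Cr\sum_{k\ge1}(C\lambda)^k\le C\rho.
\]
With (i) and $\beta\le C\rho$, this proves (ii).

Finally, apply both inequalities of Lemma~\ref{L2} to $\sum_{k=1}^K\Phi^h_k$. Since $\xi$ is independent of $M^\circ$, \eqref{DPhik} and \eqref{mom} give
\[
(n\Var\ip h{b_d})^{1/2}\le Cc_h\sum_{k\ge1}(C\lambda)^{k-1}\le Cc_h.\qedhere
\]
\end{proof}

\subsection*{S.4\quad The weights}

\begin{Lem}\label{L4}
$\|f\|_*\le C\Delta$ and $\|\hat f-f\|_*\le C\|l\|_4+o(\Delta)$.
\end{Lem}

\begin{proof}
Let $h$ be a random function independent of $\cA_{4+d}$, and let $P_d$ be the empirical law of the predictors in $\cA_{4+d}$. Then
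\[
(\hat\Pi_d-\Pi)h=z^\top\hat\Sigma^{-1}\!\int zh\,d(P_d-P)
+\Big\{z^\top\hat\Sigma^{-1}\!\int zh\,dP-\dot g^{*\top}\Sigma^{-1}\!\int\dot g^*h\,dP\Big\}.
\]
By \eqref{z}, the term in braces has $L_4$ norm at most $C\lambda^2\|h\|_2$. The first integral has mean squared norm at most $n_0^{-1}\sum_{k=1}^pE\|z_kh\|_2^2\le C\rho^2\|h\|_*^2$. Also $\|\Pi h\|_4\le C\|h\|_2$. Hence
\begin{equation}\label{proj}
\|(\hat\Pi_d-\Pi)h\|_*\le C\lambda^2\|h\|_*,\qquad\|\Pi h\|_*\le C\|h\|_*.
\end{equation}

For a random kernel $\omega$, define
\[
\|\omega\|_*^2=\sup_{\|h_1\|_4,\|h_2\|_4\le1}E\iint\omega(x,x')^2h_1(x)^2h_2(x')^2\,dP(x)\,dP(x').
\]
Condition~\ref{C4} says that $\|w\|_*\le A$. The bounds \eqref{proj} remain true when the operators act on one argument of a kernel independent of $\cA_{4+d}$. To see this, apply them to the random function $\omega(\cdot,X')h_2(X')$, where $X'\sim P$ is independent of everything else; the other argument is symmetric. Since
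\[
w'-\hat w=\{(\hat\Pi_1-\Pi)\otimes(I-\hat\Pi_2)\}w+\{(I-\Pi)\otimes(\hat\Pi_2-\Pi)\}w,
\]
we obtain
\begin{equation}\label{what}
\|w'\|_*+\|\hat w\|_*\le C,\qquad\|\hat w-w'\|_*\le C\lambda^2.
\end{equation}
For nonrandom $h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big\|\int\omega(\cdot,x')h(x')\,dP(x')\Big\|_*\le\|\omega\|_*\|h\|_2.
\end{equation}
The sum in \eqref{f} has independent centered terms, so $\|f\|_*\le C\Delta$.

Let $\hat W$ be the integral operator of $\hat w$. Since $\hat e_j=\varepsilon_j+(l-b_2)(X_j)$ for $j\in\cN_2$,
\begin{align*}
\hat f-f={}&\frac1{\sqrt{n_2}}\sum_j\varepsilon_j(\hat w-w')(\cdot,X_j)
+\frac1{\sqrt{n_2}}\sum_j\big\{(l-b_2)(X_j)\hat w(\cdot,X_j)-\hat W(l-b_2)\big\}\\
&+\sqrt{n_2}(\hat W-W')l-\sqrt{n_2}\,\hat WEb_2-\sqrt{n_2}\,\hat W(b_2-Eb_2).
\end{align*}
Here $\hat w$, $b_2$ and $\cN_2$ are independent. We bound the five terms in $\|\cdot\|_*$.

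The first two are sums of conditionally independent centered terms. They are bounded by $C\lambda^2$ and by $\|\hat w\|_*\|l-b_2\|_*\le C(\|l\|_4+\rho)$. By \eqref{CS}, the third and fourth are bounded by $C\lambda^2\Delta$ and $C\sqrt n\beta$. For the fifth, condition on $\hat w$ and apply Lemma~\ref{L3}(iii) to $h=\hat w(x,\cdot)$. Since $\Pi w'(x,\cdot)=0$, we have $\|\Pi h\|_2\le\|(\hat w-w')(x,\cdot)\|_2$. By \eqref{what}, the fifth term is bounded by $C\lambda$. The claim follows from \eqref{scales}.
\end{proof}

The case distinction in the next proof is similar to one in Kim and Ramdas (2024).

\begin{Lem}\label{L5}
If $\Delta=O(1)$, then $\|f\|_4^4=o_p(n)$ and $1/\|f\|_2=O_p(1)$.
\end{Lem}

\begin{proof}
Write $f=S+\mu$, where $S=n_2^{-1/2}\sum_j\chi_j$, $\chi_j=\varepsilon_jw'(\cdot,X_j)$ and $\mu=\sqrt{n_2}W'l$. By \eqref{CS}, $\|\mu\|_4\le C$. By \eqref{what} and duality, the functions $x\mapsto\|w'(x,\cdot)\|_2$ and $x'\mapsto\|w'(\cdot,x')\|_2$ have bounded $L_4$ norms. Since $\Pi$ is bounded on $L_4$, we also have $E(w'^4)\le CE(w^4)$. The fourth moment formula for independent sums gives
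\[
E\|S\|_4^4\le C+CE(w^4)/n=o(n),
\]
which proves the first claim.

Let $\Gamma$ be the covariance operator of $\chi_j$ in $L_2(P)$. Then $a^2\le\operatorname{tr}\Gamma\le C$ and $E\|\chi_j\|_2^4\le C$. Fix $0<\epsilon<a/2$. If $\|\Gamma\|\ge\epsilon$, the Berry--Esseen theorem for the coordinate of $S$ along a leading eigenvector gives
\[
\Pr(\|f\|_2\le\epsilon)\le\sqrt\epsilon+C\epsilon^{-3/2}n^{-1/2}.
\]
If $\|\Gamma\|<\epsilon$, then
\[
\Var\|f\|_2^2\le2\big(2\operatorname{tr}\Gamma^2+n_2^{-1}E\|\chi_j\|_2^4\big)+8\ip\mu{\Gamma\mu}\le C(\epsilon+1/n).
\]
Since $E\|f\|_2^2\ge a^2$, Chebyshev's inequality gives $\Pr(\|f\|_2\le\epsilon)\le C(\epsilon+1/n)$. In both cases, $\limsup_n\Pr(\|f\|_2\le\epsilon)\le C\sqrt\epsilon$.
\end{proof}

\subsection*{S.5\quad Proofs of Theorems \ref{T1} and \ref{T2}}

Theorem~\ref{T1} is the case $l=0$ of Theorem~\ref{T2}(a). In both parts of Theorem~\ref{T2} we have $\|l\|_4=o(\Delta)$. So Lemma~\ref{L4} gives $\|\hat f-f\|_*=o(\Delta)$ and $\|\hat f\|_*\le C\Delta$. For $i\in\cN_1$, write
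\[
\eta_i=\varepsilon_if(X_i)+d_i,\qquad d_i=\varepsilon_i(\hat f-f)(X_i)+(l-b_1)(X_i)\hat f(X_i).
\]
Since $b_1$ is independent of $\hat f$, Lemma~\ref{L3}(ii) gives
\begin{equation}\label{d2}
(Ed_i^2)^{1/2}\le o(\Delta)+C(\|l\|_4+\rho)\Delta.
\end{equation}
Let $\mathcal F$ be generated by all data outside $\cN_1$. Given $\mathcal F$, the pairs $(\eta_i,d_i)$ are independent and identically distributed, and
\[
E(\eta_i|\mathcal F)=E(d_i|\mathcal F)=\ip lf+\ip l{\hat f-f}-\ip{Eb_1}{\hat f}-\ip{b_1-Eb_1}{\hat f}.
\]
After multiplication by $\sqrt n$, the second and third terms have root mean squares at most $\Delta\cdot o(\Delta)$ and $C\sqrt n\beta\Delta$. For the fourth, apply Lemma~\ref{L3}(iii) given $\hat f$. Since $\Pi f=0$, the resulting bound is $C(\|\hat f-f\|_*+\lambda\Delta)$. Consequently
\begin{equation}\label{mean}
\sqrt{n_1}E(\eta_i|\mathcal F)=\sqrt{n_1}\ip lf+o_p(\Delta^2).
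\end{equation}

(a) Here $\Delta=O(1)$ and $Ed_i^2\to0$. By \eqref{mean} and Chebyshev's inequality, the numerator of $\hat V_n$ equals
\[
n_1^{-1/2}\sum_{i\in\cN_1}\varepsilon_if(X_i)+\sqrt{n_1}\ip lf+o_p(1).
\]
The denominator differs from the sample standard deviation of the $\varepsilon_if(X_i)$ by at most $(n_1^{-1}\sum_id_i^2)^{1/2}=o_p(1)$.

Given $\cN_2$, the $\varepsilon_if(X_i)$ are independent and centered, with variance $\sigma_n^2\ge a\|f\|_2^2$. By Lemma~\ref{L5}, $1/\sigma_n=O_p(1)$ and
\[
\frac{E\{\varepsilon_i^4f(X_i)^4|\cN_2\}}{n_1\sigma_n^4}\le\frac{A\|f\|_4^4}{n_1\sigma_n^4}\stackrel p\to0.
\]
By Lyapunov's theorem, the conditional law of $n_1^{-1/2}\sum_i\varepsilon_if(X_i)/\sigma_n$ tends to $\mathbf N(0,1)$ in probability. By Chebyshev's inequality, the ratio of the sample standard deviation to $\sigma_n$ tends to 1 in probability. The shift satisfies $|\sqrt{n_1}\ip lf|/\sigma_n\le\Delta/\sqrt a$, so Slutsky's lemma proves (a).

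(b) Here $\Delta\to\infty$. By \eqref{d2} and Lemma~\ref{L4}, $E\eta_i^2\le C\Delta^2$. So the denominator is $O_p(\Delta)$, and by \eqref{mean} the numerator is $\sqrt{n_1}\ip lf+o_p(\Delta^2)$. Since $\Pi l=0$, we have $\ip l{W'l}=\ip l{Wl}$. Hence
\[
\sqrt{n_1}\ip lf=\sqrt{n_1n_2}\ip l{Wl}+O_p(\Delta)\ge a^2(\Delta-1)^2+O_p(\Delta).
\]
It follows that $\hat V_n\stackrel p\to\infty$.\qed

\subsection*{S.6\quad Proof of Corollary \ref{Cor}}

In (a), \eqref{rate} reduces to $\sqrt n(p/n)^{s/2}\to0$, which is the stated condition.

In (b), we have $j!\le s^{j-1}$ for $1\le j\le s$. So Condition~\ref{C2} holds with $A\ge\max(B,2)$ and $R=1/(Bs^{\gamma-1})$. The assumption on $p$ gives $\rho/R\to0$. If $s=\lceil\log n\rceil$, then $(C\rho/R)^s\le e^{-s}\le1/n$ for large $n$. Otherwise $p\le\log n$, and $\sqrt n(C\rho/R)^s\le\sqrt n(C\rho/R)^2\to0$. Thus \eqref{rate} holds.\qed

\subsection*{S.7\quad Proof of Theorem \ref{T3}}

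Bumps on a packing are a standard device for smooth functionals; see Nemirovski (2000) and Koltchinskii and Zhilova (2021). We choose their centers at random, as in the covering argument of Wyner (1975).

Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^p$. Let $X\sim\mathbf N(0,I_{p+1})$ and $\varepsilon\sim\mathbf N(0,1)$ be independent. Let $\Theta$ be the unit ball and put $\tau=\rho/30$. In both cases, $\delta_n\le\tau/2$. For $v\in\mathbb R^p$, let $Q_v$ be the law of the sample when $m(x)=v^\top\bar x+\delta_nx_0$.

{\it Step 1: two indistinguishable mixtures.} Draw two lists $\mathcal V_0,\mathcal V_1$, each of $N=\lceil e^{p/20}\rceil$ points, independently and uniformly from $\{\pm3\tau/\sqrt p\}^p$. By Hoeffding's inequality, two such points are closer than $3\tau$ with probability at most $e^{-p/8}$. As $2N^2e^{-p/8}\to0$, all $2N$ points are $3\tau$-separated with probability tending to one.

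For each such point $v$,
\[
\int(dQ_v/dQ_0)^2\,dQ_0=\big[E\exp\{(v^\top\bar X)^2\}\big]^n=(1-\rho^2/50)^{-n/2}\le e^{p/50}.
\]
The densities of the mixtures $\bar Q_d=N^{-1}\sum_{v\in\mathcal V_d}Q_v$, $d=0,1$, are independent averages with a common mean. Their expected squared distance in $L_2(Q_0)$ is at most $2e^{p/50}/N\to0$. We can therefore fix lists that are $3\tau$-separated and for which the total variation distance between $\bar Q_0$ and $\bar Q_1$ tends to zero.

{\it Step 2: the model.} Put $y_v(\theta)=(\tau^2-\|\theta-v\|^2)/\tau$ and
\[
g(\theta,x)=\theta^\top\bar x+\phi(\theta)x_0,\qquad \phi(\theta)=\sum_{v\in\mathcal V_0}\psi\{y_v(\theta)\}.
\]
Here $\psi(y)=0$ for $y\le0$. For $y>0$, with $\nu=1/(\gamma-1)$,
\[
\psi(y)=R\Big(\frac y{8R}\Big)^s\frac y\tau\ \text{ in (a)},\qquad \psi(y)=\frac\tau2\exp(-y^{-\nu})\ \text{ in (b)}.
\]
Then $\psi(\tau)=\delta_n$. The function $\phi$ is $C^s$ in (a) and $C^\infty$ in (b), and its summands have disjoint supports.

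To bound its derivatives, suppose $y=y_v(\theta)\in(0,\tau]$. Let $u$ be a real unit vector and $0<\kappa\le1$. For complex $|\zeta|\le\kappa y$, the quadratic polynomial $\zeta\mapsto y_v(\theta+\zeta u)$ differs from $y$ by at most $2|\zeta|+|\zeta|^2/\tau\le3\kappa y$.

In (a), take $\kappa=1/3$. Since $y\le R$, Cauchy's estimate gives, for $1\le j\le s$,
\[
|D^j\phi(\theta)[u,\dots,u]|\le j!\,(3/y)^j\cdot2R\{y/(4R)\}^s\le2\,j!\,R^{1-j}.
\]
In (b), choose $\kappa=\kappa(\nu)<1/3$ so that $\operatorname{Re}(y'^{-\nu})\ge y^{-\nu}/2$ whenever $|y'-y|\le3\kappa y$. Then, for all $j\ge1$,
\[
|D^j\phi(\theta)[u,\dots,u]|\le j!\,(\kappa y)^{-j}e^{-y^{-\nu}/2}\le j!\,\kappa^{-j}\{2j/(e\nu)\}^{j/\nu}\le C^j(j!)^\gamma.
\]
The norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments (Banach, 1938). So these bounds hold for distinct directions too, and $g$ belongs to the required class.

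{\it Step 3: the hypotheses.} For $v\in\mathcal V_0$ we have $\phi(v)=\delta_n$. Thus $Q_v$ satisfies $H_0$ with $\theta^*=v$, and the excess risk is at least $\|\theta-v\|^2$.

For $v\in\mathcal V_1$, $\phi$ vanishes within distance $2\tau$ of $v$. Since $\delta_n\le\tau/2$, the risk at $\theta$ minus the risk at $v$ is
\[
\|\theta-v\|^2+\{\phi(\theta)-\delta_n\}^2-\delta_n^2\ge\tfrac{15}{16}\|\theta-v\|^2.
\]
Thus $\theta^*=v$ and $l=\delta_nx_0$.

In both cases $\nabla\phi(v)=0$, so $\dot g^*=\bar x$ and $\Sigma=I_p$. This verifies Condition~\ref{C1}. Condition~\ref{C3} holds because $\delta_n\|D^2\phi\|$ is bounded. The weight $w(x,x')=x_0x_0'$ has $w'=w$, satisfies Condition~\ref{C4}, and gives $\ip l{Wl}=\|l\|_2^2$.

Let $\mathcal P_d=\{Q_v:v\in\mathcal V_d\}$. The rejection probabilities of any test under $\bar Q_0$ and $\bar Q_1$ differ by at most their total variation distance. By Step~1, this proves the theorem.\qed

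\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banach, S. (1938). \"Uber homogene Polynome in $(L^2)$. {\it Studia Math.} 7.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. {\it Comm. Pure Appl. Math.} 14.

Bierens, H. J. (1982). Consistent model specification tests. {\it J. Econometrics} 20.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. {\it Econometric Theory} 22.

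H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\it Ann. Statist.} 21.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} 19.

Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. {\it J. R. Stat. Soc. B} 82.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} 30.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 57.

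Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1.

Liang, F., Wang, C., Huang, J. and Zhu, L. (2023). The conditionally studentized test for high-dimensional parametric regressions. arXiv:2303.02840.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. {\it J. Eur. Math. Soc.} 22.

Nemirovski, A. (2000). Topics in non-parametric statistics. {\it Lecture Notes in Math.} 1738, Springer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. {\it J. R. Stat. Soc. B} 80.

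Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations, and model specification tests for regressions with diverging number of parameters. arXiv:2201.12537.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

Tan, F. and Zhu, L. (2022). Integrated conditional moment test and beyond: when the number of covariates is divergent. {\it Biometrika} 109.

Wyner, A. D. (1975). The common information of two dependent random variables. {\it IEEE Trans. Inform. Theory} 21.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics} 75.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

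\endgroup
\end{document}
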